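# A Cube-Root Law for the Number of Passes Needed to Fit a Continuous Threshold Expectile Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The continuous threshold expectile model of Zhang and Li (2016) is fitted by repeating an expectile regression along a grid of thresholds. This article determines how much of that work can be avoided in the worst case. We consider $n$ observations with $O(\log n)$-bit entries, sorted by the threshold variable, with a fixed number of covariates and a fixed rational level $\tau$. At $\tau=1/2$, two passes over the data with logarithmic memory give the exact estimator. At every other level, we prove that an algorithm with $P$ passes and $S$ bits of memory that minimizes the loss to within a fraction $\varepsilon$ of the null loss must have $PS\ge c\min(n,\varepsilon^{-1/3})$. The bound is unconditional and needs no additional covariates. For $\varepsilon\ge n^{-O(1)}$ we attain it up to logarithmic factors, using an adaptive grid search. Thus, up to such factors, the product $PS$ needed is $n^{1/3}$ at tolerance $1/n$ and $n$ for the exact estimator. The same lower bound holds for a likelihood-ratio type statistic, whereas the weighted CUSUM statistic needs only logarithmically many passes.

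*Keywords:* Expectile regression, Threshold, Grid search, Streaming lower bound, Weighted CUSUM test

## 1. Introduction

Expectile regression (Newey and Powell, 1987) weights positive and negative squared residuals unequally, and so describes more of a conditional distribution than its mean. Much of its appeal is computational. The loss is smooth and strongly convex, so a linear model can be fitted accurately by reading the data a few times. Online versions are also available (Cao et al., 2026).

Zhang and Li (2016) extended the method to two line segments that meet at an unknown threshold. Their objective is not convex in the threshold, and they minimize it by refitting the model along a grid. A uniform grid needs more than order $n^{1/2}$ points to reproduce their root-$n$ normal limit. They also propose a weighted CUSUM test, which they prefer to likelihood-ratio type tests because it needs only one fit.

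One might expect a better algorithm to remove the refitting. For least squares this is so. The minimization between consecutive design points is explicit (Hudson, 1966), and running sums carry it from one interval to the next (see Fong, 2019). Acharya et al. (2016) give near-linear time approximations for segmented least squares with many pieces. For other losses, grid search is often replaced by iterative linearization (Muggeo, 2003), possibly with restarts (Zhong et al., 2022). These iterations carry no worst-case guarantee of reaching the global minimum. We know of no lower bound for the expectile problem, and of no guaranteed method that matches the cost obtained below.

This article makes two contributions. First, we show that refitting cannot be removed when $\tau\ne1/2$. At tolerance $\varepsilon$, the product of the number of passes and the memory must be at least of order $\min(n,\varepsilon^{-1/3})$ in the worst case. This also proves that the CUSUM statistic is cheaper than the likelihood-ratio statistic in this sense, however the latter is computed. Second, we attain the bound up to logarithmic factors on every sorted data set with $O(\log n)$-bit entries and a fixed number of covariates. No condition on the design is needed, and the exponent does not depend on the number of covariates.

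The closest lower bounds concern one-pass summaries of convex losses. Andoni et al. (2020) study the hinge loss. Li et al. (2023) find the size of a summary from which a sum of $r$th powers of absolute affine functions in $d$ variables can be evaluated. For odd $r$ it is $\varepsilon^{-2d/(d+2r+1)}$, up to logarithms. Our exponent is the formal case $d=1$, $r=2$, and we borrow the idea of hiding bits in the positions of data points. Those bounds do not apply here, since with several passes the expectile loss is easy to evaluate and to minimize at any fixed threshold. Our construction makes the search over thresholds inspect many hidden bits at once. Our upper bound uses a quantitative version of the implicit function theorem of Veselý and Zajíček (1989) for differences of convex functions.

Section 2 presents the algorithm, the lower bound and the consequences for testing. Section 3 applies them to random samples, and Section 4 discusses their scope. The proofs are in the Appendices.

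## 2. Methodology

### 2.1. Model and cost of computation

The data are $(Y_i,X_i,Z_i)$, $i=1,\dots,n$, with $Z_i\in\mathbb R^p$. Let $\omega(u)=\tau$ for $u>0$ and $\omega(u)=1-\tau$ for $u\le0$. Put $\rho(u)=\omega(u)u^2$ and $\psi(u)=\omega(u)u$. With $W_i=(1,X_i,Z_i^\top)^\top$, the objective of Zhang and Li is

$$
M_n(\theta)=\frac1n\sum_{i=1}^n\rho\{Y_i-\alpha^\top W_i-\beta_2(X_i-t)_+\},\qquad \theta=(\alpha,\beta_2,t),
$$

where $t$ ranges over a compact interval $\mathcal T$. Define

$$
L(t)=\min_{\alpha,\beta_2}M_n(\theta),\qquad L_1=\min_{t\in\mathcal T}L(t),\qquad L_0=\min_{\alpha}M_n(\alpha,0,t).
$$

A threshold $t\in\mathcal T$ is *$\varepsilon$-optimal* if $L(t)\le L_1+\varepsilon L_0$. The scale $\varepsilon=1/n$ is of particular interest. Zhang and Li derive asymptotic normality from Theorem 5.23 of van der Vaart (1998), which asks for minimization to within $o_P(1/n)$.

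An algorithm reads the observations in increasing order of $X_i$. It makes $P$ passes, and keeps at most $S$ bits from one observation to the next. Sorting is free, which only strengthens the lower bound.

Throughout, we fix $p\ge0$, a rational $\tau\in(0,1)$ and a constant $A\ge10$. The data and the endpoints of $\mathcal T$ are integer multiples of $2^{-\lceil A\log_2n\rceil}$, bounded in absolute value by $n^A$. We take $n^{-A}\le\varepsilon\le1$ and write

$$
K=\min(n,\varepsilon^{-1/3}).
$$

Positive constants $c$ and $C$, and those implied by $O(\cdot)$, may depend on $p$, $\tau$ and $A$.

### 2.2. Estimation procedure

If the signs of the residuals were known, the problem would be weighted least squares. All thresholds could then be examined in two passes. We therefore freeze the signs on cells of thresholds, and subdivide a cell only when the residuals at its two ends disagree too much.

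Lemma A.2 divides $\mathcal T$ into $O(\log n)$ blocks. On a *trivial* block, $L$ is minimized at an endpoint. Every other block comes with an increasing parametrization $t(u)$, $u\in[0,1]$, and with scores $\sigma_i\ge0$ satisfying $\sum_i\sigma_i\le C$. The scores play the role of leverages. For $X_i$ in the interior of the block, define $u_i$ by $t(u_i)=X_i$.

Let RSS be the residual sum of squares of the least squares regression of $Y$ on $W$. If it is zero, every threshold is optimal, so we assume it is positive.

> **Algorithm 1.** Let $\varepsilon_0\asymp\varepsilon$ be a power of $1/2$ that is at most a sufficiently small constant times $\varepsilon$. Let $\delta$ be the largest power of $1/2$ with $\delta^3\le\varepsilon_0$.
>
> 1. On each trivial block, fit the model at both endpoints and record the thresholds and total losses.
> 2. On each other block, cut $[0,1]$ into cells at the multiples of $\delta$ and at the jumps of $u\mapsto\lfloor\delta^{-1}\sum_{u_i\le u}\sigma_i\rfloor$.
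> 3. For a cell, fit the model at both ends, obtaining residual vectors $e$ and $\bar e$. Compute
> $$D(e,\bar e)=\sum_i\min(e_i^2,\bar e_i^2)\,I(e_i\bar e_i<0).$$
> If $D(e,\bar e)>\varepsilon_0\,\mathrm{RSS}$, bisect the cell and apply Step 3 to each half.
> 4. Otherwise set $w_i=\omega(e_i+\bar e_i)$. Minimize the $w$-weighted sum of squared residuals over all coefficients and all thresholds in the cell. Record the minimizing threshold and the minimum.
> 5. Return the threshold with the smallest recorded value.

When $\varepsilon^{-1/3}>n$, we instead solve two convex problems between each pair of consecutive design points.

**Theorem 2.1.** *On every data set as in Section 2.1, this procedure finds an $\varepsilon$-optimal threshold, and finds $L_1/L_0$ to within $\varepsilon$, with*

$$
P=O(K\log^2n),\qquad S=O(\log n).
$$

*For every integer $1\le m\le K$, it can also be run with $P=O\{(K/m)\log^3n\}$ and $S=O(m\log^2n)$.*

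Freezing the signs on a cell of length $\delta$ can cause an error of order $\delta^2$. The main step of the proof shows that the discrepancies $D$ of all the cells together are still only of order $\delta^2$. A typical cell therefore contributes $\delta^3$.

### 2.3. Lower bound

**Theorem 2.2.** *Let $\tau\ne1/2$, $p=0$ and $\mathcal T=[1,2]$. Suppose that a possibly randomized algorithm returns an $\varepsilon$-optimal threshold with probability at least $2/3$ on every data set with $0\le X_i\le3$ and $|Y_i|\le C_0$, where $C_0=C_0(\tau)$ is a sufficiently large constant. Then*

$$
PS\ge c\min(n,\varepsilon^{-1/3}).
$$

*The same bound holds for an algorithm that finds $L_1/L_0$ to within $\varepsilon$.*

Adding zero covariates extends the result to every $p$. Theorems 2.1 and 2.2 thus determine the whole trade-off between passes and memory, up to logarithmic factors.

The difficulty is not in finding many digits of the threshold. In the data sets we construct, either all $\varepsilon$-optimal thresholds are below $1.6$ or all are above $1.9$, and the bound applies to deciding which.

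The proof also covers searches with unlimited memory that see the data only through fits at adaptively chosen thresholds, with thresholds and results given to $O(\log n)$ bits. Such a search needs at least $cK/\log^2n$ fits.

### 2.4. Testing for a threshold

Let $\hat e_i$ be the residuals of the expectile fit with $\beta_2=0$. The statistic of Zhang and Li is

$$
T_n=\sup_{t\in\mathcal T}\Big|n^{-1/2}\sum_i\psi(\hat e_i)(X_i-t)I(X_i\le t)\Big|.
$$

We compare it with the likelihood-ratio type statistic $\Lambda_n=n(L_0-L_1)/L_0$. By Theorems 2.1 and 2.2, computing $\Lambda_n$ to within $1$ requires $PS$ of order $n^{1/3}$, up to logarithms, when $\tau\neq1/2$. The next result shows that $\Lambda_n$ is also hard to compute near a fixed critical value.

**Theorem 2.3.** *Consider data sets as in Section 2.1.*

1. *For $\tau=1/2$, an optimal threshold and $\Lambda_n$ can be computed exactly with $P=2$ and $S=O(\log n)$.*
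2. *For every $\tau$, $T_n$ can be computed to within $\varepsilon$ with $P=O(\log n)$ and $S=O(\log n)$.*
3. *Let $\tau\ne1/2$ and fix $z>0$. An algorithm that distinguishes $\Lambda_n\le z-\varepsilon$ from $\Lambda_n\ge z+\varepsilon$ with probability at least $2/3$ on every data set must have $PS\ge c_zK$, even for $p=0$.*

## 3. Application to Random Samples

The lower bound persists for independent observations if the bent line is only a working model. Let $p=0$, $\mathcal T=[1,2]$ and $\tau\ne1/2$. Let $\mathcal P$ consist of the distributions of $(X,Y)$ on $[0,3]\times[-C_0,C_0]$ under which $X$ falls in each of $[0,1/3]$, $[2/3,1]$ and $[8/3,3]$ with probability at least $1/20$. The sample is sorted and rounded as in Section 2.1.

Write $M(\theta)$ for the population loss. Call an estimator $\tilde\theta$ *$a$-accurate* if, under every distribution in $\mathcal P$,

$$
\Pr\Big\{M(\tilde\theta)\le\inf_\theta M(\theta)+an^{-1/2}\Big\}\ge2/3 .
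$$

This is the guarantee that uniform convergence gives for the exact minimizer of $M_n$.

**Corollary 3.1.** *Let $a$ be a sufficiently large constant and let $n$ be large. Every $a$-accurate estimator has $PS\ge c_an^{1/6}$. There is an $a$-accurate estimator with $P=O(n^{1/6}\log^2n)$ and $S=O(\log n)$.*

## 4. Concluding Remarks

An asymmetric loss without a threshold, or a threshold with the symmetric loss, can be handled with logarithmic memory in at most logarithmically many passes. The two together require polynomially many passes at tolerance $1/n$. The grid search can be improved to about $n^{1/3}$ passes at that tolerance, and no further in the worst case.

The results have three limitations. The hard data sets have nearly flat profile losses and are not drawn from a correctly specified model with a fixed slope change, under which local methods may be much faster. The lower bound concerns passes and memory, and does not bound the running time when all the data can be stored. Finally, our constant in Theorem 2.1 grows quickly with $p$ and as $\tau$ approaches $0$ or $1$, and we have not studied Algorithm 1 numerically. It would be worthwhile to find the exponent when $p$ grows with $n$, or when there are several thresholds.

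## Appendix A. Proofs of the upper bounds

We write $|\cdot|$ for the Euclidean norm and $\tau_*=\min(\tau,1-\tau)$. Let $\mathcal S_t\subset\mathbb R^n$ be the space of fitted vectors with threshold $t$. A rational number is *short* if it has $O(\log n)$ bits. Linear algebra in fixed dimension preserves shortness. In particular, $\mathrm{RSS}\ge n^{-C}$.

**Lemma A.1.** *The following tasks need $O(\log n)$ bits of memory.*

*(i) Let $s\le s'$ be short, with no $X_i$ in $(s,s')$. For either prescribed sign of $\beta_2$, the best fitted vector with threshold in $[s,s']$ can be found to within $n^{-C}$, for any fixed $C$, in $O(\log n)$ passes. The same holds for the best fit in $\mathcal S_s$ and for the null fit.*

*(ii) Let $w_i\in\{\tau,1-\tau\}$ be computable from observation $i$ and $O(1)$ short numbers. The $w$-weighted least squares problem, with the threshold in an interval with short endpoints, can be solved exactly in two passes.*

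*Proof.* (i) The fitted vectors in question are

$$
\alpha^\top W_i\pm\{c_1(X_i-s)_++c_2(X_i-s')_+\},\qquad c_1,c_2\ge0,
$$

with threshold $(c_1s+c_2s')/(c_1+c_2)$. They form a closed convex cone with $O(1)$ generators, as do the fitted vectors in the other two cases. Let $\Pi$ be the projection onto the cone. The minimizer is the fixed point of $f\mapsto\Pi\{f+\psi(Y-f)\}$, which is a contraction with factor $1-\tau_*$.

One pass gives the inner products of $f+\psi(Y-f)$ with the generators. These and the Gram matrix determine the projection, by trying each linearly independent set of active generators. By Cramer's rule the coefficients are at most $n^{C}$. Rounding them to a sufficiently fine polynomial precision after each step keeps them short and preserves the accuracy.

(ii) The first pass computes the weighted Gram matrix of $(W_i,Y_i)$, and the second maintains its partial sums. Let $h_t$ be the weighted least squares residual of $(X-t)_+$ on $W$. Including the threshold term reduces the weighted sum of squares by $\langle Y,h_t\rangle_w^2/\langle h_t,h_t\rangle_w$, read as zero if $h_t=0$.

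Between consecutive design points, $h_t$ is affine in $t$, and the partial sums give the coefficients of this ratio. Its maximum is attained at an endpoint or at the root of a linear equation. (If $h_t$ vanishes at one point, the ratio is constant elsewhere.) ∎

*Proof of Theorem 2.3, parts 1 and 2.* Part 1 is Lemma A.1(ii). For part 2, compute the null fit by Lemma A.1(i). The process defining $T_n$ is continuous and piecewise linear in $t$, so one more pass with running sums finds its largest absolute value. Since $\psi$ is Lipschitz, a polynomially small error in the fit is enough. ∎

For the rest of Appendix A, replace $Y$ by its least squares residual on $W$, divided by $\sqrt{\mathrm{RSS}}$. This only rescales the residuals of all fits. Now $|Y|=1$ and $\tau_*\le nL_0\le1$.

**Lemma A.2.** *The interval $\mathcal T$ is a union of $O(\log n)$ closed intervals, called blocks. On each block, either $L$ is minimized at an endpoint, or there are an increasing parametrization $t(u)$, $u\in[0,1]$, scores with $\sum_i\sigma_i\le C$, and $n\times d$ matrices $U(u)$ with $d\le p+3$, such that:*

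*(i) the columns of $U(u)$ span $\mathcal S_{t(u)}$, and its singular values lie in $[c,C]$;*

*(ii) the row $U_i(u)$ is continuous and piecewise affine, with no kink except possibly at $u_i$, and*

$$
|Y_i|+|U_i(u)|+|U_i'(u)|\le C\sqrt{\sigma_i}.
$$

*The blocks can be generated successively in $O(1)$ passes each, with $O(\log n)$ bits of memory. The map $t(\cdot)$, and $\sigma_i$ given observation $i$, are computable from $O(1)$ short numbers.*

*Proof.* For a set $E$ of observations, let $G(E)=\sum_{i\in E}W_iW_i^\top$. An interval $[s,s']$ divides the data into a left part $\{X\le s\}$, a middle part $\{s<X<s'\}$ and a right part $\{X\ge s'\}$. Call it *balanced* if

$$
G(\text{middle})\preceq G(\text{left})\quad\text{and}\quad G(\text{middle})\preceq G(\text{right}).
$$

Start at the left end of $\mathcal T$. Repeatedly take the longest balanced interval that ends at a design point in $\mathcal T$ or at the right end of $\mathcal T$. Each step advances, since an interval with empty middle part is balanced. Except at the last step, maximality gives

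$$
G(X\le s')\not\preceq2G(X\le s)\quad\text{or}\quad G(X>s)\not\preceq2G(X>s').
$$

So one of two monotone sequences of matrices either changes its rank, or changes the product of its nonzero eigenvalues by a factor exceeding $2$. That product is, up to sign, a coefficient of the characteristic polynomial, and hence lies in $[n^{-C},n^C]$. There are therefore $O(\log n)$ intervals.

Fix a balanced interval. For an affine function $\ell$ of $x$, let $\alpha(\ell)$ be the minimum-norm minimizer in

$$
\|\ell\|^2=\min_\alpha\Big[\sum_{\rm left}(\alpha^\top W_i)^2+\sum_{\rm right}\{\alpha^\top W_i+\ell(X_i)\}^2\Big].
$$

Then $\alpha(\ell)$ is linear in $\ell$, and $\|\cdot\|$ is a Euclidean seminorm on a plane. Put $A_i(\ell)=\alpha(\ell)^\top W_i$ and $B_i(\ell)=A_i(\ell)+\ell(X_i)$. Both are linear in $W_i$, so balance gives

$$
\sum_{\rm left,\,middle}A_i(\ell)^2+\sum_{\rm middle,\,right}B_i(\ell)^2\le2\|\ell\|^2.\tag{A.1}
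$$

Define $g_i(\ell)$ to be $A_i(\ell)$ on the left, $B_i(\ell)$ on the right, and their maximum in the middle. If $\ell$ is a positive multiple of $x-t$ with $t\in[s,s']$, then $g_i(\ell)=A_i(\ell)+\ell(X_i)_+$. In that case $g(\ell)$ and the columns of $W$ span $\mathcal S_t$. Moreover $|g(\ell)|\le\sqrt2\|\ell\|$, and the distance from $g(\ell)$ to the column space of $W$ is at least $\|\ell\|$.

Suppose that the seminorm is degenerate. By (A.1), $g(\ell)$ depends only on $\ell$ modulo the kernel, and $g$ is positively homogeneous. Hence $\mathcal S_t$ depends only on the sign of an affine function of $t$, and it is the null model where that function vanishes. Any nonzero sign that occurs also occurs at an endpoint, so the block is trivial.

Now suppose that it is a norm. If $x-s$ and $x-s'$ have negative inner product, split the interval at the $t$ for which $x-t$ is orthogonal to $x-s$. On each resulting block, the two endpoint functions have nonnegative inner product. Rescale them by powers of $2$ to $\ell_0$ and $\ell_1$ with norms in $[1,2]$. Then $\ell_u=(1-u)\ell_0+u\ell_1$ has norm in $[1/\sqrt2,2]$. Let $t(u)$ be its zero.

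Take $U(u)=[O,\,g(\ell_u)]$, where the columns of $O$ are an orthonormal basis of the column space of $W$. Let $\sigma_i$ be the sum of $Y_i^2$, the leverage $|O_i|^2$, and the squared dual norms of those of $A_i$ and $B_i$ that appear in (A.1). Summing (A.1) over an orthonormal basis of the plane gives $\sum_i\sigma_i\le1+(p+2)+4$. Properties (i) and (ii) follow.

The endpoints, $t(\cdot)$ and $\sigma_i$ are obtained by rational linear algebra from $O(1)$ Gram matrices. The matrix $O$ is used only in the analysis. ∎

For a Lipschitz path $\gamma$ on $[0,1]$, let $V(\gamma)$ be the total variation of its derivative. The next lemma is the quantitative form of the result of Veselý and Zajíček (1989) that we need. The device of localizing the gradients and then recombining finitely many pieces comes from their work.

**Lemma A.3.** *Let $\Omega=[0,1]\times\mathbb B$, where $\mathbb B$ is a closed ball in $\mathbb R^d$. Let each coordinate of $F:\Omega\to\mathbb R^d$ be a difference of two convex $\kappa$-Lipschitz functions, and suppose that*

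$$
\langle F(u,\beta)-F(u,\bar\beta),\beta-\bar\beta\rangle\ge\kappa^{-1}|\beta-\bar\beta|^2 .
$$

*If $\beta(u)\in\mathbb B$ solves $F(u,\beta(u))=0$ for every $u$, then $\mathrm{Lip}(\beta)+V(\beta)\le C(\kappa,d)$.*

*Proof.* The Lipschitz bound follows from the displayed inequality, because $F$ is Lipschitz in $u$.

On a uniform grid of mesh $h$, write $\Delta^2$ for second differences and $V_h(\gamma)=h^{-1}\sum|\Delta^2\gamma|$. Then $V=\sup_hV_h$. If $g$ is convex and $\eta$-Lipschitz, midpoint convexity gives $\Delta^2(g\circ\gamma)\ge-\eta|\Delta^2\gamma|$. The sum of the $\Delta^2(g\circ\gamma)$ telescopes to at most $2\eta h\,\mathrm{Lip}(\gamma)$. Hence

$$
V_h(g\circ\gamma)\le2\eta\{\mathrm{Lip}(\gamma)+V_h(\gamma)\}.\tag{A.2}
$$

Take $\eta=1/(8\kappa d)$. The interior points of $\Omega$ at which all $2d$ convex functions are differentiable form a dense set. Partition it into classes $E_1,\dots,E_J$, with $J\le C(\kappa,d)$, such that each of the $2d$ gradients varies by at most $\eta$ within a class.

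For class $k$, replace each convex function by the supremum of its tangent planes at the points of $E_k$. This defines a map $F_k$ on $\mathbb R^{d+1}$ that equals $F$ on the closure of $E_k$. Subtracting the derivative of $F$ at one point of $E_k$, we can write

$$
F_k(u,\beta)=H_k\beta+b_ku+R_k(u,\beta).
$$

Here $\|H_k^{-1}\|\le\kappa$, $|b_k|\le C$, and each coordinate of $R_k$ is a difference of convex $\eta$-Lipschitz functions. By the contraction principle, $F_k=0$ has a unique solution $\beta_k(u)$, and $\mathrm{Lip}(\beta_k)\le C$. Apply (A.2) to $\beta_k=-H_k^{-1}\{b_ku+R_k(u,\beta_k)\}$ to get

$$
V_h(\beta_k)\le4\kappa d\eta\,\{C+V_h(\beta_k)\}=\tfrac12\{C+V_h(\beta_k)\}.
$$

Thus $V(\beta_k)\le C$. The closures of the $E_k$ cover $\Omega$, so $\beta(u)\in\{\beta_1(u),\dots,\beta_J(u)\}$ for every $u$.

Fix a coordinate $f$ of $\beta$, and let $f_1\le\dots\le f_J$ be the corresponding coordinates of the $\beta_k$, sorted pointwise. They are built from maxima and minima, so (A.2) gives $\mathrm{Lip}(f_k)+V(f_k)\le C$. Write

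$$
f=f_1+\sum_{k<J}\phi_k,\qquad \phi_k=\min(f,f_{k+1})-\min(f,f_k).
$$

The function $\phi_k$ is continuous, and at each point it equals either $0$ or $g_k=f_{k+1}-f_k$. So it equals $g_k$ on some components of $\{g_k>0\}$ and vanishes elsewhere.

If $g_k$ vanishes at both ends of a component, its one-sided slopes there have opposite signs. Their absolute values therefore sum to at most the variation of $g_k'$ inside the component. At most two components are not of this kind. Summing over components gives $V(\phi_k)\le2V(g_k)+2\,\mathrm{Lip}(g_k)\le C$. ∎

*Proof of Theorem 2.1.* If $\varepsilon^{-1/3}>n$, apply Lemma A.1(i) with both signs to each of the at most $n+1$ intervals into which the design points cut $\mathcal T$, handling $m$ intervals at a time. This gives the theorem in that case.

Otherwise, run Algorithm 1, computing every fitted vector to within $\sqrt{\varepsilon_0}/10$. Fix a nontrivial block. Let $e(u)=Y-U(u)\beta(u)$ be the exact residual vector at threshold $t(u)$.

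*Step 1: regularity of the residuals.* We have $|\beta(u)|\le C$, and $\beta(u)$ is the zero of

$$
F(u,\beta)=-\sum_iU_i(u)\,\psi\{Y_i-U_i(u)^\top\beta\}.
$$

By Lemma A.2(i), $F$ is strongly monotone in $\beta$ with constant $c$. On the bounded convex set $\Omega$, define

$$
[f]=\sup|f|+\inf\{\mathrm{Lip}(g)+\mathrm{Lip}(\bar g):f=g-\bar g,\ \ g,\bar g\text{ convex}\}.
$$

This is a norm. It satisfies $[f_+]\le2[f]$, since $f_+=\max(g,\bar g)-\bar g$. It also satisfies $[f\bar f]\le C[f][\bar f]$. To see this, shift $g$ and $\bar g$ by a common constant to be nonnegative, use $f^2=2g^2+2\bar g^2-(g+\bar g)^2$, and polarize.

By Lemma A.2(ii), each coordinate of the $i$th summand of $F$ has norm at most $C\sigma_i$. Hence Lemma A.3 applies with $\kappa=C$, and the product rule gives

$$
\mathrm{Lip}(e_i)+V(e_i)\le C\sqrt{\sigma_i}.\tag{A.3}
$$

*Step 2: the number of cells.* For a cell $I=[u,\bar u]$, put $D(I)=D(e(u),e(\bar u))$. We claim that any family of nonoverlapping cells of length at most $h$ satisfies

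$$
\sum_ID(I)\le Ch^2.\tag{A.4}
$$

Fix $i$, and list in order the cells $I_1,I_2,\dots$ at whose ends $e_i$ has strictly opposite signs. Each contains a zero of $e_i$. So observation $i$ contributes at most $h^2s_k^2$ to $D(I_k)$, where $s_k=\operatorname{ess\,sup}_{I_k}|e_i'|$.

The derivative $e_i'$ has mean zero between the zeros in $I_k$ and $I_{k+1}$. Therefore $s_k$ is at most the variation of $e_i'$ on the interior of the convex hull of $I_k\cup I_{k+1}$. The last $s_k$ is at most $\mathrm{Lip}(e_i)$. It follows that $\sum_ks_k\le2V(e_i)+\mathrm{Lip}(e_i)$. By (A.3), $\sum_ks_k^2\le C\sigma_i$, and summing over $i$ proves (A.4).

The function $\sqrt D$ is $1$-Lipschitz in each argument, so every bisected cell has $D(I)\ge\varepsilon_0/2$. Cells with lengths in $(2^{-j-1}\delta,2^{-j}\delta]$ do not overlap. By (A.4), at most $C4^{-j}\delta^2/\varepsilon_0\le C4^{-j}/\delta$ of them are bisected. There are $O(1/\delta)$ initial cells. Thus the block has $O(\varepsilon^{-1/3})$ cells in all, and the bisection has depth $O(\log n)$.

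*Step 3: accuracy.* Consider a cell $I$ that is not bisected. Let $\mathcal O$ be the closed orthant whose $i$th coordinate is nonnegative if the computed $e_i+\bar e_i$ is positive, and nonpositive otherwise. For every $r\in\mathbb R^n$, with $wr$ the coordinatewise product,

$$
|\psi(r)-wr|\le\operatorname{dist}(r,\mathcal O),\qquad
\Big|\sum_i\rho(r_i)-\sum_iw_ir_i^2\Big|\le\operatorname{dist}(r,\mathcal O)^2.\tag{A.5}
$$

When two endpoint residuals have opposite signs, $\mathcal O$ takes the sign of the larger. So the two computed residual vectors, and hence the two exact ones, are within $C\sqrt{\varepsilon_0}$ of $\mathcal O$.

Let $r(u)=Y-U(u)\beta^w(u)$ be the weighted least squares residual. At an endpoint of $I$, the vector $e-r$ lies in $\mathcal S_{t(u)}$, and both $\psi(e)$ and $wr$ are orthogonal to that space. Hence

$$
\tau_*|e-r|^2\le\langle we-wr,e-r\rangle=\langle we-\psi(e),e-r\rangle\le C\sqrt{\varepsilon_0}\,|e-r| .
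$$

So $r$ is within $C\sqrt{\varepsilon_0}$ of $\mathcal O$ at both endpoints.

We next show that $r(\cdot)$ is nearly straight on $I$. Write $\beta^w=H^{-1}b$, where $H=\sum_iw_iU_iU_i^\top$ and $b=\sum_iw_iY_iU_i$. The functions $H$, $H^{-1}$ and $b$ are bounded and Lipschitz, with constants $C$. The cell has length at most $\delta$, and the scores of the kinks in its interior $I^\circ$ sum to at most $\delta$. Therefore $H'$, $b'$ and $(\beta^w)'=H^{-1}(b'-H'\beta^w)$ oscillate by at most $C\delta$ on $I^\circ$.

It follows that $r_i'$ oscillates by at most $C\sqrt{\sigma_i}\,\delta$ if $u_i\notin I^\circ$, and by at most $C\sqrt{\sigma_i}$ otherwise. The squared distance from $r(u)$ to the chord joining its endpoint values is thus at most

$$
C\delta^2\Big(\delta^2\sum_i\sigma_i+\sum_{u_i\in I^\circ}\sigma_i\Big)\le C\delta^3\le C\varepsilon_0 .
$$

Since $\mathcal O$ is convex, $\operatorname{dist}(r(u),\mathcal O)\le C\sqrt{\varepsilon_0}$ throughout $I$. By (A.5), the projection of $\psi(r(u))$ on $\mathcal S_{t(u)}$ has norm at most $C\sqrt{\varepsilon_0}$. Strong convexity then gives $0\le\sum_i\rho(r_i(u))-nL(t(u))\le C\varepsilon_0$. Using (A.5) again,

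$$
\Big|\sum_iw_ir_i(u)^2-nL(t(u))\Big|\le C\varepsilon_0\qquad(u\in I).
$$

The values recorded on trivial blocks also have error at most $C\varepsilon_0$. So the smallest recorded value is within $C\varepsilon_0$ of $nL_1$, and the returned threshold satisfies $nL(t)\le nL_1+C\varepsilon_0$. Since $nL_0\ge\tau_*$, and Lemma A.1 gives $L_0$ to any polynomial accuracy, both accuracy claims follow.

*Step 4: cost.* The next initial grid point is found in one pass, and all cell endpoints are short. Each cell takes $O(\log n)$ passes by Lemma A.1. A depth-first traversal needs to store only the initial cell, the current cell and the best value so far. Multiplying by the numbers of cells and blocks gives the first cost bound.

For the second, take the initial cells in batches of $m$. In each round, process the $m$ deepest pending cells in parallel, or all of them if there are fewer. At most $2m$ cells are ever pending at one depth, so $S=O(m\log^2n)$. A block has $O(K/m)$ batches and $O(K/m)$ full rounds. Every other round raises the smallest pending depth, so a batch has $O(\log n)$ such rounds. Each round takes $O(\log n)$ passes, and there are $O(\log n)$ blocks. ∎

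## Appendix B. Proofs of the lower bounds

We use the following theorem of Kalyanasundaram and Schnitger (1992); see also Razborov (1992). Suppose that Alice holds $\mathcal A\subset\{1,\dots,J\}$, Bob holds $\mathcal B\subset\{1,\dots,J\}$, and they share random bits. To decide whether $\mathcal A\cap\mathcal B=\emptyset$, with probability at least $2/3$ on every input, they must exchange at least $cJ$ bits. Its use for algorithms with several passes is standard (Alon et al., 1999).

*Proof of Theorem 2.2.* Changing the sign of $Y$ exchanges $\tau$ and $1-\tau$. So we may assume that $\lambda=1-2\tau>0$, and then

$$
\rho(y-v)=\tau(y-v)^2+\lambda(v-y)_+^2 .\tag{B.1}
$$

Alice will hide $\mathcal A$ in small dips of the loss, viewed as a function of the fitted value at $X=0$. Bob will make the profile loss, without those dips, exactly equal at the thresholds that correspond to $\mathcal B$. A dip then lowers the minimum only if the two sets meet.

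Let $\mu$ be a sufficiently small constant power of $1/2$. Let $N$ be the largest power of $2$ not exceeding $c_1K$, where the small constant $c_1$ is chosen last. We may assume that $N$ exceeds any given constant, since otherwise the theorem is trivial. Put

$$
\Delta=\frac1{\mu N},\qquad \eta=\frac{\lambda\Delta^2}{N}\asymp N^{-3}.
$$

*Step 1: the data.* Alice starts with three observations $(X,Y)=(0,z)$ for each multiple $z$ of $\Delta$ in $[-2,2]$. She modifies them in Step 3. At each $x_k=k/N$, $0\le k\le3N$, Bob has two observations, with responses

$$
y_k+(1-\tau)H\quad\text{and}\quad y_k-\tau H .
$$

The $y_k$ are chosen in Step 4. They will be bounded by $C$ and satisfy $y_0=0$ and $\sum_k y_k=\sum_k x_ky_k=0$. If the fitted value $v$ satisfies $|y_k-v|<\tau H$, the loss of the pair is

$$
(y_k-v)^2+\tau(1-\tau)H^2.\tag{B.2}
$$

These are $n_0\le7N$ observations. Repeat each of them $m=\lfloor n/n_0\rfloor$ times. Give Alice the remaining observations, all equal to $(0,0)$, and write their number as $\pi mN$. For small $c_1$ we have $\pi\le\mu$.

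Give each $x_k$ mass $1/N$. Add at $0$ a mass equal to $\tau/(mN)$ times the number of Alice's observations, which is $O(\mu)$. Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to this measure. Alice's responses sum to zero. So, by (B.1) and (B.2), the total loss of a bent line $f$, divided by $mN$, is

$$
\Gamma+\|f\|^2-2\langle y,f\rangle+B(f(0)),\tag{B.3}
$$

provided that (B.2) applies to every pair. Here $\Gamma$ does not depend on $f$, and

$$
B(v)=\frac{3\lambda}N\sum_z(v-z)_+^2+\lambda\pi v_+^2 .
$$

The function $B$ is convex, nonnegative and nondecreasing. On $[0,2]$, the quantities $B$, $B'$ and $\mathrm{Lip}(B')$ are all $O(\mu)$.

For fixed $t\in[1,2]$, the minimizer of (B.3) has $\|f\|\le C$, and hence $\sup_{[0,3]}|f|\le C$. Choose the constant $H$ so large that (B.2) holds in a neighbourhood of that minimizer. The true loss and (B.3) are both convex in the coefficients, so they have the same minimum. The same argument applies to the null model. It also applies after Step 3, which keeps $B$ convex and nonnegative and leaves $B(0)$ unchanged. We may therefore work with (B.3).

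*Step 2: a flat profile.* Call a Lipschitz function $\phi$ *regular* if, almost everywhere,

$$
|\phi|+|\phi'|\le C,\qquad|\phi'(t)-\phi'(s)|\le C(|t-s|+1/N).
$$

Let $h_t$ be the residual of $(x-t)_+$ after projection on the affine functions. Put $\nu(t)=\|h_t\|$ and $q(t)=h_t(0)/\nu(t)$.

On $[1,2]$, both are smooth functions of the first moments of the measure and of the integrals of $(x-t)_+$, $x(x-t)_+$ and $(x-t)_+^2$. These three integrals are regular. They and their derivatives are within $O(1/N)$ of their counterparts for Lebesgue measure on $[0,3]$. A direct calculation for that measure shows that $\nu$ and $q$ are regular, with

$$
\nu(t)=\frac{t^{3/2}(3-t)^{3/2}}9+O(\mu),\qquad q(t)=\sqrt{\frac{3-t}t}+O(\mu).
$$

The error terms also have derivatives of size $O(\mu)$.

Write $f=ah_t/\nu(t)+\ell$, with $\ell$ affine. Given $\ell(0)=s$, the least value of $\|\ell\|^2$ is $s^2/\chi$, where $\chi=4/3+O(\mu)$. Put $R(t)=\langle y,(x-t)_+\rangle$, which equals $\langle y,h_t\rangle$. Minimizing (B.3) at threshold $t$ then amounts to minimizing

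$$
a^2-2aR(t)/\nu(t)+s^2/\chi+B\{aq(t)+s\}\tag{B.4}
$$

over $(a,s)$.

We now find a function $R^*$ for which this minimum is $-1$ at every $t$. For $v\in[0,2]$, define

$$
b(v)=\tfrac12B'(v),\qquad a(v)=\{1+B(v)-2vb(v)-\chi b(v)^2\}^{1/2},\qquad Q(v)=\frac{v+\chi b(v)}{a(v)} .
$$

The function $Q(v)-v$ has supremum and Lipschitz constant $O(\mu)$. So $v(t)=Q^{-1}(q(t))$ is well defined. Put $a_t=a(v(t))$ and $b_t=b(v(t))$. For small $\mu$,

$$
0.6\le v(t)\le1.5,\qquad \tfrac13\le-v'(t)\le2,\qquad0.9\le a_t\le1.1 .\tag{B.5}
$$

Set $R^*(t)=\nu(t)\{a_t+q(t)b_t\}$. With $R^*$ in place of $R$, substitute $(a,s)=(a_t,-\chi b_t)$ in (B.4). Then $aq(t)+s=v(t)$, both partial derivatives vanish, and the value is

$$
-a_t^2-2v(t)b_t-\chi b_t^2+B(v(t))=-1 .
$$

Moreover $a'(v)=-Q(v)b'(v)$ almost everywhere. Hence the derivative of $a_t+q(t)b_t$ is $b_tq'(t)$, and so $R^*$ is regular. Extend it to a regular function on $[0,3]$ that vanishes outside $[1/2,5/2]$.

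*Step 3: Alice's set.* Let $J=\lfloor\mu N/30\rfloor$ and $t_j=1+15j\Delta\le3/2$ for $1\le j\le J$. By (B.5), the values $v(t_1),\dots,v(t_J),v(2)$ are at least $5\Delta$ apart. Choose a multiple $z_j$ of $\Delta$ with $v(t_j)\in[z_j+\Delta,z_j+2\Delta]$.

For each $j\in\mathcal A$, and before the replication, Alice changes the multiplicities of the responses $z_j,\ z_j+\Delta,\ z_j+2\Delta,\ z_j+3\Delta$ from $(3,3,3,3)$ to $(2,6,0,4)$. The change is a third difference. It preserves the number, the sum and the sum of squares of her responses. Its only effect on (B.3) is to replace $B(v)$ by

$$
B(v)-\eta\sum_{j\in\mathcal A}\varphi\Big(\frac{v-z_j}\Delta\Big),\qquad
\varphi(u)=u_+^2-3(u-1)_+^2+3(u-2)_+^2-(u-3)_+^2 .
$$

The spline $\varphi$ vanishes outside $[0,3]$, takes values in $[0,3/2]$, and is at least $1$ on $[1,2]$. Thus the $j$th dip is supported within $2\Delta$ of $v(t_j)$, and different dips are disjoint.

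*Step 4: Bob's set.* Let $E=\{t_j:j\in\mathcal B\}\cup\{2\}$, which is a set of nonadjacent knots $x_k$. Let $R$ be linear between consecutive knots, with

$$
R(x_k)=R^*(x_k)-C_1N^{-2}I(x_k\in[1,2]\setminus E)+\tfrac14\eta\,\nu(2)I(x_k=2).
$$

Bob takes $y_k=N^2\{R(x_{k+1})-2R(x_k)+R(x_{k-1})\}$, with $y_0=y_{3N}=0$. Regularity gives $|y_k|\le C$. Summation by parts gives $\sum_k y_k=\sum_k x_ky_k=0$ and $\langle y,(x-t)_+\rangle=R(t)$, as required.

By regularity, $R^*$ differs from its linear interpolant by at most $C/N$ times the distance to the nearest knot. Put $d(t)=\{R^*(t)-R(t)\}/\nu(t)$, and take $C_1$ large. Then $|d(t)|\le CN^{-2}$ on $[1,2]$, and

$$
d(t)\ge\frac{\min\{\operatorname{dist}(t,E),1/N\}}N-\frac{\eta\,\nu(2)}{4\nu(t)}I(t>2-1/N).\tag{B.6}
$$

Also $d(t_j)=0$ for $j\in\mathcal B$, and $d(2)=-\eta/4$.

*Step 5: the resulting profile.* Let $\Phi(t)$ be the minimum of (B.4) for the final data. Its objective is that of the flat case, plus $2a\,d(t)$, minus the dips. Since $B$ is convex, the flat objective is at least $-1+(a-a_t)^2+(s+\chi b_t)^2/\chi$. Also $2(a-a_t)d\ge-(a-a_t)^2/2-2d^2$. Writing $v=aq(t)+s$, we obtain

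$$
\Phi(t)\ge-1+2a_td(t)-2d(t)^2+\min_v\Big[c\{v-v(t)\}^2-\eta\sum_{j\in\mathcal A}\varphi\Big(\frac{v-z_j}\Delta\Big)\Big].\tag{B.7}
$$

The last minimum is always at least $-3\eta/2$. It is nonnegative if $t$ is within $1/N$ of $2$, or of some $t_j$ with $j\notin\mathcal A$. Indeed, in those cases every dip is at distance at least $1/N$ from $v(t)$, and $cN^{-2}\ge3\eta/2$.

Combine (B.5)–(B.7), and evaluate the objective at $(a_t,-\chi b_t)$ for the upper bounds. For large $N$, this gives:

- $\Phi(t)\ge-1$ if $\operatorname{dist}(t,E)\ge1/N$, because then $d(t)\ge N^{-2}$, which dominates $\eta$;
- $\Phi(t)\ge-1$ if $|t-t_j|<1/N$ for some $j\in\mathcal B\setminus\mathcal A$;
- $\Phi(t)\ge-1-0.6\eta$ if $t>2-1/N$, while $\Phi(2)\le-1-0.4\eta$;
- $\Phi(t_j)\le-1-\eta$ if $j\in\mathcal A\cap\mathcal B$.

Consequently,

$$
\min\Phi\ge-1-0.6\eta\ \text{ if }\mathcal A\cap\mathcal B=\emptyset,\qquad\min\Phi\le-1-\eta\ \text{ otherwise.}\tag{B.8}
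$$

Every $t$ with $\Phi(t)\le\min\Phi+\eta/5$ exceeds $1.9$ in the first case and is below $1.6$ in the second.

The null model corresponds to $a=0$. The modified $B$ is still nondecreasing, so the null minimum $\Phi_0\ge0$ is attained at some $s\le0$, where there are no dips. Hence neither $\Phi_0$ nor $\Gamma$ depends on $\mathcal A$, and Bob knows both.

*Step 6: the reduction.* We have

$$
L(t)=\frac{mN}n\{\Gamma+\Phi(t)\},\qquad L_0=\frac{mN}n(\Gamma+\Phi_0)\le C,\qquad \frac{mN}n\ge\frac1{14}.
$$

Bob rounds his responses to the input precision. All other entries are already representable. Since $\{n^{-1}\sum_i\rho(r_i)\}^{1/2}$ is sublinear in $r$, rounding changes $\sqrt{L(t)}$ and $\sqrt{L_0}$ by at most $n^{-10}$. This is negligible compared with $\eta\ge cn^{-3}$.

For small $c_1$, the tolerance $\varepsilon\le c_1^3N^{-3}$ is an arbitrarily small multiple of $\eta$. So an $\varepsilon$-optimal threshold tells Bob whether the sets meet. By (B.8), so does an $\varepsilon$-approximation of $L_1/L_0$.

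Alice's observations come first in the sorted order. The two players can therefore simulate each pass by exchanging the memory twice. Hence $2PS\ge cJ\ge c'K$.

If Bob instead runs a search that only requests fits, Lemma A.1(i) lets the players answer each request with $O(\log^2n)$ bits. This proves the bound on the number of fits stated after the theorem. ∎

*Proof of Theorem 2.3, part 3.* Use the same construction, but let Bob increase $H$. This leaves $\Phi$ and $\Phi_0$ unchanged, and raises $\Gamma$ continuously and without bound. He chooses $H$, of order $\sqrt n$, so that

$$
\frac{n(\Phi_0+1+0.8\eta)}{\Gamma+\Phi_0}=z .
$$

Now $\Lambda_n=n(\Phi_0-\min\Phi)/(\Gamma+\Phi_0)$ and $0\le\Phi_0\le C$. By (B.8), $\Lambda_n\le z-cz\eta$ if the sets are disjoint, and $\Lambda_n\ge z+cz\eta$ otherwise. Rounding changes $\Lambda_n$ by $O(n^{-9})$. Choose $c_1$, depending on $z$, so that $\varepsilon<cz\eta/2$, and conclude as in Step 6. ∎

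*Proof of Corollary 3.1.* For the lower bound, use the construction with $m=1$, $\pi=0$ and $N$ a power of $2$ of size $c(n^{1/2}/a)^{1/3}$, with $c$ small. Take the uniform distribution on its $n_0$ observations as the population. Each of the three intervals has probability at least $1/20$, so this distribution belongs to $\mathcal P$.

With shared random bits, the players draw $n$ independent row indices, and each supplies his or her own rows. Bob's pair at $X=0$ does not depend on $\mathcal B$, so Alice can supply all observations at $0$. The population profile loss is $(N/n_0)\{\Gamma+\Phi(t)\}$ up to rounding, and $an^{-1/2}$ is a small multiple of $\eta$. By Step 5, an $a$-accurate estimator decides whether the sets meet. Hence $PS\ge c_an^{1/6}$.

For the upper bound, apply Theorem 2.1 with $\varepsilon=n^{-1/2}$, and fit the coefficients at the returned threshold. With probability tending to one uniformly over $\mathcal P$, each of the three intervals contains at least $n/40$ observations. A bent line with bounded empirical loss is then bounded at one point of each interval, so its coefficients lie in a fixed compact set. The same holds for the population minimizers.

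On that set, the losses form a uniformly bounded class that is Lipschitz in $\theta$. Therefore $\mathrm E\sup_\theta|M_n(\theta)-M(\theta)|\le Cn^{-1/2}$, uniformly over $\mathcal P$ (van der Vaart, 1998, Example 19.7 and Corollary 19.35). Rounding contributes $O(n^{-10})$. Markov's inequality gives $a$-accuracy for large $a$. ∎

## References

Acharya, J., Diakonikolas, I., Li, J., Schmidt, L., 2016. Fast algorithms for segmented regression. Proceedings of ICML 2016.

Alon, N., Matias, Y., Szegedy, M., 1999. The space complexity of approximating the frequency moments. Journal of Computer and System Sciences 58, 137–147.

Andoni, A., Burns, C., Li, Y., Mahabadi, S., Woodruff, D.P., 2020. Streaming complexity of SVMs. arXiv:2007.03633.

Cao, W., et al., 2026. Renewable estimation in linear expectile regression models with streaming data sets. arXiv:2602.22687.

Fong, Y., 2019. Fast bootstrap confidence intervals for continuous threshold linear regression. Journal of Computational and Graphical Statistics 28, 466–470.

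Hudson, D.J., 1966. Fitting segmented curves whose join points have to be estimated. Journal of the American Statistical Association 61, 1097–1129.

Kalyanasundaram, B., Schnitger, G., 1992. The probabilistic communication complexity of set intersection. SIAM Journal on Discrete Mathematics 5, 545–557.

Li, Y., Lin, H., Woodruff, D.P., 2023. The $\ell_p$-subspace sketch problem in small dimensions with applications to support vector machines. Proceedings of SODA 2023. arXiv:2211.07132.

Muggeo, V.M.R., 2003. Estimating regression models with unknown break-points. Statistics in Medicine 22, 3055–3071.

Newey, W.K., Powell, J.L., 1987. Asymmetric least squares estimation and testing. Econometrica 55, 819–847.

Razborov, A.A., 1992. On the distributional complexity of disjointness. Theoretical Computer Science 106, 385–390.

van der Vaart, A.W., 1998. Asymptotic Statistics. Cambridge University Press.

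Veselý, L., Zajíček, L., 1989. Delta-convex mappings between Banach spaces and applications. Dissertationes Mathematicae 289.

Zhang, F., Li, Q., 2016. A continuous threshold expectile model. arXiv:1611.02609.

Zhong, W., Wan, C., Zhang, W., 2022. Estimation and inference for multi-kink quantile regression. Journal of Business and Economic Statistics 40. arXiv:2006.07924.
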